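# The price of assigning suppliers to customers before edges fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a resilient single-commodity network, a customer may be served by different suppliers in different failure scenarios. We ask how much capacity this freedom saves. We consider undirected networks with q terminals in which any k edges may fail. We prove that every resilient single-commodity design, once its capacities are multiplied by O(k log⁴ q), supports one supplier-to-customer assignment in all scenarios. A factor of 3 suffices when k = 1. For every k ≥ 2 and q ≥ k, a factor of Ω(k + log q) can be necessary. The price of a fixed assignment is therefore unbounded already for two failures, and is linear in k up to polylogarithmic factors in q. If the single-commodity design withstands s ≤ k additional failures, both bounds hold with k replaced by k/(s+1). The bounds carry over to optimal costs when no capacity is pre-installed and flow costs are a fixed multiple of capacity costs.

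*Keywords:* Network design; Network resiliency; Two-stage robust optimization; Commodity aggregation; Gomory–Hu trees

## 1. Introduction

A network can respond to a failure in two ways. It can send the same shipments along other routes, or it can also change who ships to whom. The second response requires interchangeable goods and supply relationships that can be rearranged at short notice. A designer who cannot count on this needs to know how much of a network's resiliency depends on it.

Matthews, Gounaris, and Kevrekidis (2019) formulate single-commodity network design under k concurrent edge failures as a two-stage robust problem. Capacities are chosen first and flows are chosen after the failures, so both responses are available. Their test instances are obtained from multi-commodity traffic matrices by keeping only the net demand of each node. Without failures, this aggregation is lossless in a natural sense: decomposing a flow into paths recovers *some* traffic matrix that has the same net demands and fits in the same capacities. With failures, every scenario yields its own decomposition. This raises the question of the present paper. *Can a resilient single-commodity design be disaggregated into one traffic matrix that serves all scenarios, and at what price?*

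Several related comparisons have been made. Develder, Buysse, Dhoedt, and Jaumard (2014) measure computationally the savings from moving traffic to another server after a failure in an optical network. Brightwell, Oriolo, and Shepherd (2001) and Matuschke, McCormick, and Oriolo (2017) study resilient flows between one source and one sink, where there is no assignment to choose. Goyal, Olver, and Shepherd (2011) show that fixing routes in advance can cost a logarithmic factor when demands are uncertain. In our setting the demands are known, the routes remain fully adaptive, and only the assignment moves to the first stage. We are not aware of an earlier worst-case bound for this comparison.

The closest technical work is that of Chuzhoy, Makarychev, Vijayaraghavan, and Zhou (2012), who use Gomory–Hu trees to study cuts whose largest edges are not charged. Their source–sink pairs are given, whereas ours must be constructed. We borrow that use of Gomory–Hu trees, as well as the truncation of capacities from multiroute flows (Kishimoto, 1996; Aggarwal & Orlin, 2002). We also use greedy matching in a hierarchy of random partitions (Charikar, 2002; Indyk & Thaper, 2003).

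Our contributions are the following. They concern undirected networks with q terminals in which any k edges may fail.

1. We show that a fixed assignment costs at most a factor of 3 in capacity when k = 1.
2. For k ≥ 2 and q ≥ k, we construct networks in which it costs a factor of Ω(k + log q).
3. We prove that a factor of O(k log⁴ q) always suffices.
4. We show that s ≤ k spare units of resiliency replace k by k/(s+1) in both bounds.
5. We remove the dependence on k for designs whose positive capacities have bounded ratio.

Section 2 defines the problem, treats a single failure and proves the lower bounds. Section 3 proves the upper bound. Section 4 examines variations of the model, and Section 5 concludes.

## 2. Problem definition

Let G = (V, E) be an undirected graph. We allow parallel edges, which can be removed by subdivision without changing any result. The demands b ∈ ℝ^V sum to zero, and a negative demand is a supply. Nodes with b_i ≠ 0 are *terminals*, and q ≥ 2 is their number. For S ⊆ V, let δ(S) be the set of edges with exactly one end in S. We write b(S), u(A), and so on for sums of entries, and x⁺ for max{x, 0}.

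Capacities u ≥ 0 are *k-resilient for b* if, for every F ⊆ E with |F| ≤ k, some flow in G − F meets the demands within the capacities. Define the *surviving capacity* of a cut as

$$\varphi_k(S)=\min_{|F|\le k} u(\delta(S)\setminus F).$$

By the theorem of Gale (1957), u is k-resilient for b if and only if

$$|b(S)|\le \varphi_k(S)\qquad\forall\, S\subseteq V. \tag{1}$$

A *traffic matrix* β ≥ 0 asks for β_ij units to be sent from i to j. It is *consistent* with b if

$$\sum_j\beta_{ji}-\sum_j\beta_{ij}=b_i\qquad\forall\, i\in V,$$

which is the aggregation rule in Eq. (24) of Matthews et al. (2019). A consistent matrix is an *assignment* if β_ij > 0 implies b_i < 0 < b_j. The capacities u are *k-resilient for β* if, for every F with |F| ≤ k, the matrix β can be routed as a fractional multi-commodity flow in G − F with total load at most u_e on each edge e. Giving each direction its own capacity u_e would change our bounds by at most a factor of two.

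In statements about cost, no capacity is pre-installed. A unit of capacity on e costs c_e ≥ 0 and a unit of flow costs ρc_e, for a fixed ρ ≥ 0. This proportionality is also used in the experiments of Matthews et al. (2019). Let OPT_k(b) be the least sum of capacity cost and worst-case flow cost over designs that are k-resilient for b. Let FIX_k(b) be the corresponding minimum when the designer also chooses a consistent β in the first stage and must route it in every scenario. Adding up the commodities shows that OPT_k(b) ≤ FIX_k(b).

The uncertainty set of Matthews et al. (2019) further excludes scenarios in which all edges at a terminal fail. It coincides with ours when every terminal has degree greater than the failure budget, as is the case in Section 2.2. We return to this difference in Section 4.2.

### 2.1. Fixed assignments under at most one failure

**Proposition 1.** *If u is 0-resilient for b, then it is 0-resilient for some assignment. If u is 1-resilient for b, then 3u is 1-resilient for some assignment.*

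**Proof.** Take an acyclic flow f for the scenario without failures, and decompose it into paths from supply nodes to demand nodes. This defines an assignment and proves the first statement.

Now let an edge e fail, and let f′ be a feasible flow in G − e. Regard both flows as signed vectors, so that f′ − f is a circulation. Its restriction to E ∖ {e} is a flow of value |f_e| between the ends of e, in the direction in which f crosses e. This flow uses at most twice the capacity of any edge. Divert the paths through e along it, in proportion to their values. The resulting loads are at most 3u. □

### 2.2. The limitations of fixed assignments under multiple failures

Two failures already suffice to dictate an expensive assignment. Throughout this subsection, let

$$k\ge2,\qquad 0\le s\le k,\qquad K=k+s,\qquad a=\lfloor k/2\rfloor .$$

We compare FIX_k with OPT_K, so the case s = 0 is the direct comparison.

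The constructions use *free* edges of cost 0 and *priced* edges of cost 1. In the single-commodity designs, each free edge receives capacity Σ_i |b_i|. Condition (1) for K failures then needs to be checked only on cuts with at most K free edges. Note also that the flow cost of a design never exceeds ρ times its capacity cost.

**Proposition 2.** *Suppose that N = ⌊k/(s+2)⌋ ≥ 2. There is an instance with 2N terminals, all of degree greater than K, for which*

$$\mathrm{OPT}_K(b)\le 4(1+\rho)\qquad\text{and}\qquad \mathrm{FIX}_k(b)\ge N(1+\rho).$$

**Proof.** The network is a ladder on nodes x_1, …, x_N and y_1, …, y_N, with the following edges.

- For i < N, a *rail* of a parallel free edges joins x_i to x_{i+1}, and another joins y_i to y_{i+1}.
- For each i, a *rung* of s + 2 parallel free edges joins x_i to y_i.
- A bundle of 2K priced edges joins x_1 to y_1, and another joins x_N to y_N.

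The demands are b(x_i) = −b(y_i) = (−1)^i. All degrees exceed K, because 2a + s + 2 ≥ K + 1.

Give each priced edge capacity 1/K, at a total cost of 4. Consider a set S with b(S) ≠ 0 whose cut has at most K free edges. It separates some x_i from y_i, so its cut contains a rung. Since 2a + s + 2 > K, the cut contains at most one rail. After complementing S and exchanging the roles of x and y if necessary, S is an initial or final segment of x_1, …, x_N. Hence |b(S)| ≤ 1. The cut also contains a priced bundle, which retains capacity at least 1 after K failures. Thus the design is K-resilient.

Now consider a design that is k-resilient for a consistent β. Failing the 2a ≤ k rail edges between positions i and i + 1 disconnects the ladder there. Therefore β has no traffic between different positions, and consistency forces at least one unit between x_i and y_i for each i. When all N(s+2) ≤ k rung edges fail, these N units must cross priced edges. The capacity cost is at least N and the worst-case flow cost is at least ρN. □

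In the ladder, demands cancel between neighboring positions whenever the rails are intact, but a fixed assignment cannot rely on the rails. The next construction repeats this effect on many scales without a larger failure budget.

**Proposition 3.** *For every integer D ≥ 0, there is an instance with (7^{D+1} − 1)/3 terminals, all of degree greater than K, for which*

$$\mathrm{OPT}_K(b)\le 98\cdot7^D(1+\rho)\qquad\text{and}\qquad \mathrm{FIX}_k(b)\ge (2D+1)\,7^D(1+\rho).$$

**Proof.** Take a complete 7-ary tree of height D with root r. Let p(v) be the parent of v, and let h(v) be its height, with leaves at height 0. Create two nodes x_v and y_v for every tree node v.

For v ≠ r, join x_v to x_{p(v)} by a bundle of a free edges, and join y_v to y_{p(v)} in the same way. For each leaf v, join x_v to y_v by 2K priced edges. Since a ≥ k/3 and K ≤ 2k, we have K ≤ 6a, and all degrees exceed K. Put g_v = (−7)^{h(v)} and

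$$b(x_v)=-b(y_v)=g_v-\sum_{v':\,p(v')=v}g_{v'}.$$

This equals 1 at a leaf and 2g_v elsewhere. Consequently,

$$\sum_v|b(x_v)|=(2D+1)\,7^D. \tag{2}$$

Give each priced edge capacity 49/K, at a total cost of 98·7^D. Let the cut of S have at most K free edges, so that it contains at most six free bundles. Define σ_v = 1_S(x_v) − 1_S(y_v). Then

$$b(S)=g_r\sigma_r+\sum_{v\ne r}g_v(\sigma_v-\sigma_{p(v)}),\qquad \sum_{v\neq r}|\sigma_v-\sigma_{p(v)}|\le6. \tag{3}$$

If σ = 0, then b(S) = 0. Otherwise, let v* be a node of greatest height with σ_{v*} ≠ 0, and let h be that height. Every nonzero term in the expression for b(S) has |g_v| ≤ 7^h, so |b(S)| ≤ 7^{h+1}.

At least 7^{h−1} leaves have σ ≠ 0. This is clear if h = 0. If h ≥ 1, then σ changes along at most six tree edges by (3), so it equals σ_{v*} on the whole subtree of one of the seven children of v*. The priced edges of each such leaf lie in δ(S) and retain capacity at least 49 after K failures. Hence φ_K(S) ≥ 7^{h+1}, and the design is K-resilient.

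Now consider a design that is k-resilient for a consistent β. Failing the two bundles above v, which have 2a ≤ k edges in total, detaches both copies of the subtree of v. Thus β has traffic only within the pairs {x_v, y_v}. All this traffic crosses priced edges, even when nothing fails, and its volume is at least the quantity in (2). □

**Theorem 1.** *For all k ≥ 2, 0 ≤ s ≤ k and q ≥ k, there is an instance with at most q terminals such that, for every ρ ≥ 0,*

$$\mathrm{FIX}_k(b)\ \ge\ \Omega\!\left(\frac{k}{s+1}+\log q\right)\mathrm{OPT}_{k+s}(b).$$

*The implied constant is absolute.*

**Proof.** Proposition 3, with the largest admissible D, gives the factor Ω(log q). If ⌊k/(s+2)⌋ ≤ 1, then k/(s+1) < 4 and this suffices. Otherwise, Proposition 2 gives the factor Ω(k/(s+1)) with at most k terminals. Take the better of the two instances. □

With ρ = 0, the same instances show that multiplying all capacities by a factor of smaller order cannot suffice.

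## 3. Constructing a resilient assignment

We now match Theorem 1 up to polylogarithmic factors. The result concerns an arbitrary capacity vector, and its bound does not depend on the number of non-terminal nodes or on the magnitude of the data.

**Theorem 2.** *Let k ≥ 1 and 0 ≤ s ≤ k, and let u be (k+s)-resilient for b. There is an assignment β such that αu is k-resilient for β, where*

$$\alpha=O\!\left(\frac{k}{s+1}\,\log^4 q\right).$$

*In particular, FIX_k(b) ≤ (1+ρ) α OPT_{k+s}(b).*

For a finite family 𝒮 of node sets, possibly with repetitions, the *atoms* of 𝒮 are the classes of nodes that no member of 𝒮 separates. We denote the partition into atoms by 𝒜(𝒮), and put

$$\Phi(\mathcal S)=\sum_{S\in\mathcal S}\varphi_k(S).$$

The main step is to show that, for a moderate constant γ,

$$\sum_{A\in\mathcal A(\mathcal S)}|b(A)|\ \le\ \gamma\,\Phi(\mathcal S)\qquad\text{for every family }\mathcal S. \tag{4}$$

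In words, cuts of small surviving capacity leave little demand that cannot be matched inside its own atom.

Without failures, (4) holds with γ = 2, by applying (1) to each atom. With failures this argument breaks down. Each member of 𝒮 has its own k uncharged edges, so the boundary of an atom may contain far more than k of them. We therefore bound the demands of the atoms through other cuts.

### 3.1. A bound on excess connectivity

Let w ≥ 0 be edge weights, and let λ(v, v′) be the least weight of a cut separating v from v′. For a node set W and v ∈ W, define

$$\mu_W(v)=\max_{v'\in W\setminus\{v\}}\lambda(v,v'),$$

with μ_W(v) = 0 if W = {v}. The case κ = 0 of the next lemma is the familiar isolating-cut estimate (see Saran & Vazirani, 1995). We need it to remain true when the same amount is deducted from every term.

**Lemma 1.** *Suppose that every two nodes of W are separated by a member of 𝒮. Then, for every κ ≥ 0,*

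$$\sum_{v\in W}(\mu_W(v)-\kappa)^+\ \le\ 2\sum_{S\in\mathcal S}\big(w(\delta(S))-\kappa\big)^+. \tag{5}$$

**Proof.** We use induction on |W|, the case |W| ≤ 1 being trivial. Say that a set *splits* W if it contains some but not all nodes of W. Discard the members of 𝒮 that do not split W. Let X have the least cut weight λ₀ among all sets that split W, and put W₁ = W ∩ X and W₂ = W ∖ X.

*Case κ ≥ λ₀.* Nodes on opposite sides of X have connectivity at most κ. Hence (μ_W(v) − κ)⁺ = (μ_{W_i}(v) − κ)⁺ for v ∈ W_i.

We form families 𝒮₁ and 𝒮₂ as follows. A member of 𝒮 that splits exactly one of W₁ and W₂ goes to the corresponding family, and one that splits neither is dropped. If S splits both, we put S ∩ X in 𝒮₁ and S ∪ X in 𝒮₂. Then 𝒮_i separates every two nodes of W_i.

When S splits both, let w₁ and w₂ be the cut weights of S ∩ X and S ∪ X. Both sets split W, so w₁, w₂ ≥ λ₀. Submodularity gives w₁ + w₂ ≤ w(δ(S)) + λ₀. Thus each of w₁ and w₂ is at most w(δ(S)), and w₁ + w₂ − 2κ ≤ w(δ(S)) − κ. It follows that

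$$(w_1-\kappa)^++(w_2-\kappa)^+\le\big(w(\delta(S))-\kappa\big)^+.$$

Adding the inequalities for (W₁, 𝒮₁) and (W₂, 𝒮₂) proves (5).

*Case κ = 0.* The atom A_v containing v ∈ W contains no other node of W, so μ_W(v) ≤ w(δ(A_v)). An edge lies in at most two of these cuts, and if it lies in one, then it lies in δ(S) for some S ∈ 𝒮. This proves (5).

*Case 0 < κ < λ₀.* All the numbers μ_W(v) and w(δ(S)) are at least λ₀. Both sides of (5) are therefore affine in κ on [0, λ₀], and we have proved the inequality at both endpoints. □

### 3.2. The demand left in the atoms

**Lemma 2.** *Let u be K-resilient for b, where K = k + s, and let I = ⌈log₂ q⌉. Then (4) holds with*

$$\gamma=10\,(I+1)\,\frac{K+1}{s+1}.$$

**Proof.** Contract each atom to a node, adding up demands and deleting loops. Every cut of the contracted graph is a cut of G, so (1) for K failures remains valid. Let W be the set of contracted nodes with nonzero demand. Then |W| ≤ q, and we must bound Σ_{v∈W} |b_v|. Fix any number Ψ > Φ(𝒮).

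*Step 1: truncated weights.* For each S ∈ 𝒮, choose F_S with |F_S| ≤ k and u(δ(S) ∖ F_S) = φ_k(S). Let

$$P=\bigcup_{S\in\mathcal S}\big(\delta(S)\setminus F_S\big),$$

so that u(P) < Ψ. For t > 0, define w_t(e) = min{u_e, t} for e ∈ P, and w_t(e) = t otherwise. Then

$$w_t(\delta(S))\le kt+\varphi_k(S)\qquad\forall\,S\in\mathcal S. \tag{6}$$

Moreover, every node set X satisfies

$$w_t(\delta(X))<(K+1)t\quad\Longrightarrow\quad |b(X)|\le\min\{(K+1)t,\ u(P\cap\delta(X))\}. \tag{7}$$

Indeed, at most K edges of such a cut have weight t. All its other edges belong to P and have weight u_e. Failing the former edges and applying (1) gives (7).

*Step 2: a level for each node.* For i = 0, …, I, put

$$t_i=\frac{2^{2-i}\,\Psi}{s+1}.$$

Call v ∈ W *separable at level i* if μ_W(v) < (K+1)t_i under the weights w_{t_i}.

Apply Lemma 1 with these weights and κ = kt_i. By (6), the right side of (5) is less than 2Ψ. Each node that is not separable contributes at least (s+1)t_i to the left side. Hence fewer than 2^{i−1} nodes are not separable at level i. In particular, every node is separable at level 0.

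Let W_i consist of the nodes for which i is the largest level at which they are separable. These sets partition W, and

$$|W_i|\le2^i. \tag{8}$$

For i < I this holds because the nodes of W_i are not separable at level i + 1. For i = I it holds because |W| ≤ q.

*Step 3: the demand at one level.* Fix i with W_i ≠ ∅, and take a Gomory–Hu tree for the weights w_{t_i}. This is a weighted tree on the nodes of the graph with two properties (Gomory & Hu, 1961). Deleting a tree edge defines a cut whose weight is that of the edge, and λ(v, v′) is the least weight on the tree path from v to v′.

Contract all tree edges of weight at least (K+1)t_i. We obtain a tree T whose vertices are classes of nodes. Each v ∈ W_i is the only member of W in its class, and we *mark* that class.

A *branch* at a marked class is a component of T after that class is deleted, regarded as a set of nodes. Every branch satisfies the hypothesis of (7). Since the demands sum to zero, |b_v| is at most the sum of |b(X)| over the branches X at the class of v. We distinguish two kinds of branches.

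- *Branches that contain a marked class.* Their total number is the sum of the degrees of the marked classes in the smallest subtree of T containing them all. Unmarked vertices of that subtree have degree at least two, so this sum is at most 2(|W_i| − 1). By (7), each such branch contributes at most (K+1)t_i.

- *Branches that contain no marked class.* Each is a component of T after all marked classes are deleted, and is adjacent to exactly one marked class. These branches are therefore pairwise disjoint, and each is counted once. By (7), they contribute at most 2u(P) in total.

Using (8), we obtain

$$\sum_{v\in W_i}|b_v|\ \le\ 2^{i+1}(K+1)t_i+2\Psi\ \le\ 10\,\frac{K+1}{s+1}\,\Psi .$$

Sum over the I + 1 levels and let Ψ decrease to Φ(𝒮). □

### 3.3. One assignment for all cuts

For a traffic matrix β, let β[S] = Σ_{i,j} β_ij |1_S(i) − 1_S(j)| be the traffic that crosses the cut of S in either direction.

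**Lemma 3.** *If (4) holds with constant γ, then there is an assignment β with*

$$\beta[S]\le\alpha_1\,\varphi_k(S)\quad\forall\,S\subseteq V,\qquad\text{where }\alpha_1=O(\gamma\log^2q). \tag{9}$$

**Proof.** Put L = 4 ln q and α₁ = 8γ(1 + L(1 + log₂ q)). The assignments form a nonempty polytope. By the minimax theorem, it suffices to find, for any multipliers z_S ≥ 0, an assignment with

$$\sum_{i,j}\beta_{ij}\,d(i,j)\le\alpha_1\sum_S z_S\,\varphi_k(S),\qquad\text{where } d(i,j)=\sum_Sz_S\,|1_S(i)-1_S(j)|. \tag{10}$$

This requirement depends on z only through its right side and the distances between terminals. These are at most q² linear quantities. By Carathéodory's theorem for cones, we may assume that at most q² multipliers are positive. We consider only the corresponding sets. If there are none, any assignment satisfies (10).

*Step 1: a family for each distance.* For r > 0, select each set S independently with probability

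$$p_S(r)=\begin{cases}\min\{1,\,Lz_S/r\}&\text{if } r\le2q^2z_S,\\ 0&\text{otherwise.}\end{cases}$$

The sets in the second case contribute at most r/2 to any distance. Two terminals at distance greater than r are thus left unseparated with probability at most e^{−L/2} = q^{−2}. The probability that this happens to some pair is less than 1/2. By Markov's inequality, the value of Φ on the selected family exceeds twice its mean with probability at most 1/2.

Hence, for every integer m, there is a family 𝒮_m of sets with p_S(2^m) > 0 that separates all pairs of terminals at distance greater than 2^m and satisfies

$$\Phi(\mathcal S_m)\le2\sum_Sp_S(2^m)\,\varphi_k(S). \tag{11}$$

*Step 2: greedy matching.* Choose m₀ with 2^{m₀} < min z_S and m₁ with 2^{m₁} > 2q² max z_S. For m₀ ≤ m ≤ m₁, let 𝒜_m be the partition into atoms of 𝒮_m ∪ … ∪ 𝒮_{m₁}. These partitions become coarser as m grows, and the last is {V}. Terminals in one atom of 𝒜_m are at distance at most 2^m. For m = m₀ they are at distance zero, because every positive distance is at least min z_S.

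For m = m₀, …, m₁ in turn, match as much remaining supply to remaining demand as possible inside each atom of 𝒜_m. This produces an assignment. The first round costs nothing in the distance d. After round m, the unmatched supply is ½ Σ_{A∈𝒜_m} |b(A)|, and each unit matched in the next round costs at most 2^{m+1}. By (4) and (11),

$$\sum_{i,j}\beta_{ij}\,d(i,j)\ \le\ \gamma\sum_{m}2^m\sum_{m'\ge m}\Phi(\mathcal S_{m'})\ \le\ 2\gamma\sum_m2^m\,\Phi(\mathcal S_m)\ \le\ 4\gamma\sum_S\varphi_k(S)\sum_m2^mp_S(2^m).$$

In the last inner sum, the terms with 2^m ≤ z_S add up to at most 2z_S. At most 2 + 2 log₂ q other terms are nonzero, and each is at most Lz_S. This proves (10). □

### 3.4. Proof of Theorem 2

We use the approximate max-flow min-cut theorem of Linial, London, and Rabinovich (1995) and Aumann and Rabani (1998). It concerns an undirected network with at most r commodities, where r ≥ 2. If the capacity of every cut is at least the traffic crossing it, then all commodities can be routed simultaneously after the capacities are multiplied by O(log r).

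By Lemmas 2 and 3, some assignment β satisfies (9) with α₁ = O((k/(s+1)) log³ q). Here we used K + 1 ≤ 3k. For every F with |F| ≤ k and every S,

$$\beta[S]\le\alpha_1\,\varphi_k(S)\le\alpha_1\,u(\delta(S)\setminus F).$$

Thus β satisfies the cut condition in G − F with capacities α₁u. It has at most q² commodities, so it can be routed within αu for some α = O(α₁ log q) that does not depend on F.

For the cost statement, let u be optimal for OPT_{k+s}(b). The design αu has capacity cost at most α OPT_{k+s}(b), and its flow cost is at most ρ times that amount. □

## 4. Variations of the model

### 4.1. Designs with comparable capacities

The design in Proposition 2 mixes very small capacities with large ones. Some such disparity is needed for the price to grow linearly in k.

**Proposition 4.** *Let u be k-resilient for b, and suppose that its positive entries differ by a factor of at most R. Then αu is k-resilient for some assignment, where α = O(R log³ q) for every k.*

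**Proof.** Scale u and b so that the positive capacities lie in [1, R]. Let w_e = 1 if u_e > 0, and w_e = 0 otherwise. Every node set X then satisfies

$$\big(w(\delta(X))-k\big)^+\le\varphi_k(X)\le R\,\big(w(\delta(X))-k\big)^+. \tag{12}$$

Given a family 𝒮, contract its atoms and define W as in Lemma 2. We may assume that W ≠ ∅. We use the version of the Gomory–Hu theorem for a subset of nodes (Schrijver, 2003, Section 15.4). It provides a tree on W and a partition of the nodes into parts V_v ∋ v, for v ∈ W, with the following property. Deleting a tree edge vv′ defines, through the parts, a cut of weight λ(v, v′).

The demand b_v = b(V_v) is a signed sum of the net demands of the cuts defined by the tree edges at v. Root the tree and charge each edge to its child endpoint. By (1), (12) and Lemma 1,

$$\sum_{v\in W}|b_v|\ \le\ 2R\sum_{\text{tree edges }vv'}(\lambda(v,v')-k)^+\ \le\ 2R\sum_{v\in W}(\mu_W(v)-k)^+\ \le\ 4R\,\Phi(\mathcal S).$$

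So (4) holds with γ = 4R. Lemma 3 and the argument of Section 3.4 complete the proof. □

### 4.2. Two assumptions that cannot be dropped

First, Theorem 2 assumes that any k edges may fail. If scenarios that isolate a terminal are excluded, a fixed assignment need not exist at any price. Consider a cycle on four nodes with demands alternating between 1 and −1, and let k = 2. The only admissible double failures are the two pairs of opposite edges. Every admissible scenario leaves components of zero net demand, so the single-commodity problem is feasible. However, any two nodes are disconnected by one of the double failures. Hence no consistent traffic matrix can be routed in all scenarios.

Second, the cost bound requires flow costs to be controlled by capacity costs. Take the ladder of Proposition 2 with k = 2 and s = 0, but with any length N ≥ 2 and no priced edges. Let all capacity be free, and let a unit of flow cost 1 on a rung and 0 on a rail.

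A cut with nonzero net demand contains a rung and at least one further edge, so the instance is feasible. After two failures, contracting the surviving rail edges leaves at most four nodes, each with demand in {−1, 0, 1}. At most two units then travel over at most three edges each, at a cost of at most 6. A fixed matrix must still send one unit between x_i and y_i for every i, at a cost of at least N. The ratio is at least q/12.

## 5. Conclusions

In undirected networks where any k edges may fail, a resilient single-commodity design can always be disaggregated into one assignment of suppliers to customers. The required increase in capacity is at most threefold for one failure. For k ≥ 2 and q ≥ k, its worst case lies between Ω(k + log q) and O(k log⁴ q). An aggregated model can therefore underestimate the cost of *every* traffic matrix with the given net demands by a factor of order k. The dependence on k disappears if the aggregated design withstands 2k failures, or if its positive capacities have bounded ratio.

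Two questions remain open. Our bounds differ by a polylogarithmic factor, and we do not know whether O(k + log q) is attainable. Also, while the best assignment solves a linear program of polynomial size for fixed k, our proof does not give a polynomial-time algorithm when k is part of the input.
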